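# A Logarithmic Budget for Skipped Broadcasts in Disagreement-Triggered Gradient Tracking

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies how many broadcasts gradient tracking can skip when its event thresholds are derived from the disagreement between neighbors, as in the scheme of Gao, Deng, Li, and Li. Consider smooth convex objectives, a positive semidefinite mixing matrix, and explicit ranges of step sizes and thresholds. On every connected graph and from every initial state, the average agent is shown to skip only $O(B\log(1/\epsilon))$ broadcasts before the residual falls below $\epsilon$. The explicit factor $B$ involves no strong convexity modulus, so the communication rate tends to 100% whenever convergence is subexponential. The bound extends to dynamic and exponentially decaying thresholds, whose memory length is added to $B$. For step sizes below a constant multiple of the spectral gap and thresholds that are not too small, a least squares example attains the bound up to an absolute constant on every vertex-transitive graph. Finally, with at least 25 agents, all parameters certified by the convergence theorem of Gao *et al.* lead to only finitely many skipped broadcasts, unless the initial average lies within an explicit distance of the optimal set.**

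***Index Terms*—Distributed optimization, gradient tracking, event-triggered communication, communication lower bounds.**

## I. Introduction

Networks of sensors, generators, and learning machines often have to minimize an average of private costs by exchanging messages between neighbors. Gradient tracking methods, in particular DIGing [2], [3], solve this problem exactly with a fixed step size. Their iteration complexity has been studied closely [4], and the optimal worst-case rate of DIGing is now known [5].

Since DIGing broadcasts at every iteration, several works let an agent stay silent while its last message remains accurate. Li *et al.* [6] compare the error with a threshold proportional to $\lambda^t$, where $\lambda$ depends on the objectives. To remove this dependence, Gao *et al.* [1] use the disagreement between the last messages of neighboring agents, a threshold familiar from average consensus [7]. They prove linear convergence for strongly convex objectives and report communication rates from 9% to 17% in their main experiments. They also argue that the iteration count and the communication frequency need not be related [1, Remark 5]. Other designs use dynamic thresholds [8], [9] or the size of the gradient estimate [10]. These works establish convergence, but do not determine how many broadcasts are saved.

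Less is known about the limits of event triggering [11]. Borgers and Heemels [12] show that arbitrarily small disturbances can destroy the minimum inter-event time of a relative threshold. Meister *et al.* [13] show that periodic sampling outperforms a level trigger for noisy consensus in large networks. Both results concern external perturbations. The lower bounds of Scaman *et al.* [14] count communication rounds on worst-case objectives, and do not restrict the fraction of silent iterations in a given run. On the positive side, savings have been proved in a server-based setting for thresholds based on the progress of the iterates [15].

This paper determines how much a disagreement threshold can save. Let $g$ be the spectral gap, $a$ the step size times the smoothness constant, and $\gamma_1$ the threshold coefficient of the solution estimates. There are three contributions.

1. For smooth convex objectives and the parameter ranges of Assumption 3, the rule of [1] skips $O(B\log(1/\epsilon))$ broadcasts per agent before reaching residual $\epsilon$, where $B$ has order $1/g+a/g^2+\gamma_1a/g^3$ (Theorem 1). This holds for every run, however many iterations it takes. A threshold with memory length $1/\beta$ adds only $1/\beta$ to $B$.
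2. For $N\ge25$ agents and the parameters of [1, Theorem 1], all agents eventually broadcast at every iteration, unless the initial average is already close to optimal (Theorem 2).
3. On every vertex-transitive graph, the factor $B$ is optimal for the rule of [1] in the first range of Assumption 3, provided that the two threshold coefficients are equal and $\gamma_1a^2\ge41g^3$ (Theorem 3).

The first result rests on the following mechanism. The agents descend together, so an agent can stay silent only if the disagreement is comparable to their common step. Lasting disagreement is produced only by changes in the local gradients. By convexity, such changes shorten the common step. Each skipped broadcast therefore forces a definite contraction of a Lyapunov function.

Section II recalls the algorithm, and Section III defines the triggering rules under study. Section IV proves the lower bounds on communication. Section V gives examples, and Section VI concludes.

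## II. Preliminaries and Background

### A. Notation

The Euclidean norm on $\mathbb R^p$ is $|\cdot|$. For stacked vectors $\xi=(\xi_1,\dots,\xi_N)$ we use the normalized inner product $\langle\xi,\xi'\rangle=\frac1N\sum_i\xi_i^T\xi_i'$ and its norm $\|\cdot\|$. The average is $\bar\xi$ and the deviation is $\tilde\xi=\xi-\mathbf 1\bar\xi$, so $\|\xi\|^2=|\bar\xi|^2+\|\tilde\xi\|^2$.

For a sequence we write $\xi=\xi(t)$, $\xi^+=\xi(t+1)$, and $\Delta\xi=\xi^+-\xi$. The letter $C$ denotes a positive absolute constant that may change between occurrences.

### B. Graph Theory

The network is an undirected graph on $N\ge2$ nodes with neighbor sets $\mathcal N_i$ and Laplacian $L$. When it is connected, the eigenvalues of $L$ satisfy $0=\lambda_1<\lambda_2\le\dots\le\lambda_N\le N$. For a gain $0<h<2/\lambda_N$, put
$$M=hL,\quad W=I-M,\quad \nu=h\lambda_N,\quad g=\min\{h\lambda_2,\,2-\nu\},\quad \chi=\lambda_N/\lambda_2 .$$
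On zero-average vectors, $W$ has norm $1-g$, which is the number $\delta$ of [1]. We have $g\le\nu\le2-g$, and $g=h\lambda_2$ if $\nu\le1$.

For an integer $k$, let $\|\xi\|_k^2=\langle\tilde\xi,M^k\tilde\xi\rangle$. Negative powers of $M$ are taken on zero-average vectors.

### C. Event-Triggered DIGing Algorithm

The agents minimize $f=\frac1N\sum_if_i$ over $\mathbb R^p$. Let $\nabla F(x)=(\nabla f_i(x_i))_i$, and let $\hat x_i,\hat y_i$ be the values most recently broadcast by agent $i$. The iteration of [1] is
$$x^+=x-M\hat x-\alpha y,\qquad y^+=y-M\hat y+\nabla F(x^+)-\nabla F(x). \tag{1}$$
Here $\alpha>0$, $y(0)=\nabla F(x(0))$, and all agents broadcast at time $0$.

At time $t+1$, agent $i$ either broadcasts $(x_i^+,y_i^+)$ or is *silent*. Under the rule of [1], with $\gamma_1,\gamma_2>0$, it is silent exactly when both of the following hold:
$$|\hat x_i-x_i^+|^2<\gamma_1h\sum_{j\in\mathcal N_i}|\hat x_j-\hat x_i|^2,\qquad
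|\hat y_i-y_i^+|^2<\gamma_2h\sum_{j\in\mathcal N_i}|\hat y_j-\hat y_i|^2. \tag{2}$$

## III. Problem Statement and Triggering Rules

### A. Skipped Broadcasts and the Residual

Set $u=\alpha y$, $G=\alpha\nabla F$, $e=\hat x-x$, and $\eta=\alpha(\hat y-y)$. Then (1) becomes
$$x^+=Wx-Me-u,\qquad u^+=Wu-M\eta+\Delta G(x). \tag{3}$$
Averaging gives
$$\bar u=\overline{G(x)},\qquad \Delta\bar x=-\bar u. \tag{4}$$

Let $s(t)$ be the fraction of agents that are silent at time $t$, and define
$$S(T)=\sum_{t=1}^Ts(t),\qquad \rho(T)=1-\frac{S(T)}T,\qquad R^2=\|\tilde x\|^2+\|u\|^2 .$$
Thus $S(T)$ is the number of skipped broadcasts per agent, and $\rho(T)$ is the communication rate reported in [1]. For convex objectives, the residual $R$ vanishes exactly when the agents agree on a minimizer and $y=0$. The problem is to find how large $S(T)$ can be for a given $R(T)$.

### B. Disagreement-Driven Triggering Conditions

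*Definition 1:* A run of (1) is *disagreement-driven* with parameters $\gamma_1,\gamma_2>0$ and $\beta\in(0,1]$ if there are nonnegative sequences $c_1,c_2$ such that, at all times,
$$\begin{aligned}
\|e^+\|^2+c_1^+&\le2\gamma_1\|x+e\|_1^2+(1-\beta)c_1,\\
\|\eta^+\|^2+c_2^+&\le2\gamma_2\|u+\eta\|_1^2+(1-\beta)c_2 .
\end{aligned} \tag{5}$$

This definition covers three kinds of rules.

- *Static thresholds.* A broadcasting agent has zero error, and a silent agent satisfies (2). Averaging over the agents gives (5) with $c_1=c_2=0$ and $\beta=1$. Additional broadcasts are allowed, such as those caused by retesting (2) after a message arrives.
- *Dynamic thresholds*, in the manner of [8], [9]. Each agent keeps a nonnegative credit for each condition in (2). It discounts the credit by $1-\beta$, adds the right side of that condition, and subtracts its squared error. The average credits are $c_1$ and $c_2/\alpha^2$.
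- *Decaying thresholds*, as in [6]. If $\|e(t)\|,\|\eta(t)\|\le K\lambda^t$ with $0<\lambda<1$, then (5) holds for any $\gamma_1,\gamma_2$, with $\beta=(1-\lambda^2)/2$ and $c_1=c_2=K^2\lambda^{2t}/\beta$.

## IV. Main Results

The first two assumptions hold throughout the paper.

*Assumption 1 (Connectivity):* The graph is connected.

*Assumption 2 (Smoothness and Convexity):* Each $f_i$ is convex with an $\ell$-Lipschitz gradient, and the set $X^*$ of minimizers of $f$ is nonempty.

Put $a=\alpha\ell$ and $\theta=\nu\max\{\gamma_1,\gamma_2\}$. We use the standard cocoercivity inequality [16, Theorem 2.1.5]: for all $z,z'\in\mathbb R^p$,
$$(G_i(z)-G_i(z'))^T(z-z')\ge\frac1a|G_i(z)-G_i(z')|^2 . \tag{6}$$

Both lower bounds start from the following observation.

*Lemma 1:* Let $\Xi=-Mx-(I+M)e+e^+-\tilde u$. Then $s^+|\bar u|^2\le\|\Xi\|^2$.

*Proof:* By (3), $\Delta\hat x=\Delta x+\Delta e=\Xi-\mathbf 1\bar u$. An agent that is silent at time $t+1$ has $\Delta\hat x_i=0$, and hence $\Xi_i=\bar u$. □

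### A. The Budget for Skipped Broadcasts

In this subsection the run is disagreement-driven and the following assumption holds.

*Assumption 3 (Parameters):* The gain satisfies $\nu\le1$, and one of the following holds:

- (I) $a\le g/14$ and $\theta\le1/300$;
- (II) $g/14<a\le1/32$ and $\theta\le10^{-7}\chi^{-3}(g/a)^2$.

Range (I) allows $\gamma_jh$ of the order of the inverse maximum degree. Range (II) allows step sizes independent of the network. In both ranges, $\theta\le1/300$.

*Lemma 2:* If $\tilde\xi^+=W\tilde\xi-M\zeta$, then for every integer $k$,
$$\Delta\|\xi\|_{k-1}^2\le-\|\xi\|_k^2+\|\zeta\|_k^2 .$$

*Proof:* Project onto an eigenspace of $M$ with eigenvalue $m\in(0,1]$. Convexity of the squared norm gives $\|\xi^+\|^2\le(1-m)\|\xi\|^2+m\|\zeta\|^2$ for the projections. Multiply by $m^{k-1}$ and sum over the eigenspaces. □

Define $r=G(x)-G(\mathbf 1\bar x)$ in range (I), and $r=0$ in range (II). Put
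$$d=\Delta\big(G(x)-r\big),\qquad w=\tilde u-\tilde r .$$
Then (3) gives
$$\tilde x^+=W\tilde x-M(e+M^{-1}w+M^{-1}\tilde r),\qquad
w^+=Ww-M(\eta+r-M^{-1}\tilde d). \tag{7}$$
We abbreviate
$$X=g\|x\|_1^2,\quad Y=\|w\|^2,\quad E=\frac g{\gamma_1}\|e\|^2,\quad H=\frac{\|\eta\|^2}\theta,\quad Z=\frac{gc_1}{\gamma_1}+\frac{c_2}\theta,$$
$$Q=X+Y+E+E^++H+\beta Z .$$
In range (I), $\|r\|^2\le a^2\|\tilde x\|^2\le(a/g)^2X$. Hence $\|r\|^2\le X/196$ in both ranges.

The next lemma shows that only the gradient increments $d$ can sustain disagreement.

*Lemma 3:* The function $U=10g\|\tilde x\|^2+44\|w\|_{-1}^2+E+H+2Z$ satisfies
$$\Delta U\le-\frac Q2+\frac{132}{g^2}\|d\|^2,\qquad U\le44\Big(\frac1g+\frac1\beta\Big)Q. \tag{8}$$

*Proof:* Apply Lemma 2 to (7), with $k=1$ for $x$ and $k=0$ for $w$. Since $g\nu\|e\|^2\le\theta E$, we obtain
$$\begin{aligned}
\Delta(g\|\tilde x\|^2)&\le-X+3\theta E+3Y+3\|r\|^2,\\
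\Delta\|w\|_{-1}^2&\le-Y+3\theta H+3\|r\|^2+3g^{-2}\|d\|^2 .
\end{aligned}$$
Multiplying the two inequalities in (5) by $g/\gamma_1$ and $1/\theta$ and adding them gives
$$E^++H^++\Delta Z\le-\beta Z+4X+4\theta E+6(Y+\|r\|^2+\theta H).$$
Add these three inequalities with weights $10$, $44$, and $2$, and subtract $E+E^++H+H^+$ from both sides. Dropping the term $-H^+$ yields
$$\Delta U\le-2X-2Y-(1-38\theta)E-E^+-(1-144\theta)H-2\beta Z+174\|r\|^2+\frac{132}{g^2}\|d\|^2 .$$
The first claim follows from $\theta\le1/300$ and $\|r\|^2\le X/196$. The second follows from $g\|\tilde x\|^2\le X/g$ and $\|w\|_{-1}^2\le Y/g$. □

We now charge the gradient increments to the length of the common step. This adapts the classical fact that cocoercivity makes the gradient norm decrease along gradient descent. Let $\sigma=g^2/(264a)$ and
$$\Phi=\begin{cases}|\alpha\nabla f(\bar x)|^2&\text{in range (I)},\\ \|Mx+u\|^2+\|Mx\|^2+4\|u\|_1^2&\text{in range (II)}.\end{cases}$$

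*Lemma 4:* In both ranges,
$$\Delta\Phi\le-\frac{\|d\|^2}{2a}+\frac\sigma8Q, \tag{9}$$
$$\Phi\le2|\bar u|^2+3\|x\|_2^2+6(X+Y),\qquad |\bar u|^2\le2\Phi+2\|r\|^2. \tag{10}$$

*Proof:* Consider range (I). By (4), $\alpha\nabla f(\bar x)=\bar u-\bar r=-\Delta\bar x-\bar r$, which gives (10). The increment of this vector is $\bar d$, and averaging (6) gives $\bar d^T\Delta\bar x\ge\|d\|^2/a$. Therefore
$$\Delta\Phi\le-\frac2a\|d\|^2+2\|d\|\|r\|+\|d\|^2\le-\Big(\frac1a-1\Big)\|d\|^2+a\|r\|^2 .$$
Since $a\le1/2$ and $a\|r\|^2\le(g^2/a)(a/g)^4X\le\sigma Q/8$, (9) follows.

Consider range (II), where $w=\tilde u$. Put $z=Mx$ and $n=z+u$. The identity $\|n\|^2=|\bar u|^2+\|z+w\|^2$ gives (10). By (3),
$$\Delta x=-n-Me,\qquad \Delta z=-M(n+Me),\qquad \Delta u=-Mu+d-M\eta .$$
Using $n+z=2n-u$ and $0\preceq M\preceq I$, we find
$$\begin{aligned}
2\langle n,\Delta n\rangle+2\langle z,\Delta z\rangle&=-4\|n\|_1^2-2\langle Mn,2Me+\eta\rangle+2\langle w,M^2e\rangle+2\langle n,d\rangle,\\
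\|\Delta n\|^2+\|\Delta z\|^2&\le3\|n+Me\|_1^2+2\|\Delta u\|^2,\\
4\Delta\|u\|_1^2&\le8\langle d-M\eta,\Delta u\rangle-4\|\Delta u\|^2\le8\|d-M\eta\|^2-2\|\Delta u\|^2 .
\end{aligned}$$
The left sides add up to $\Delta\Phi$. On the right, the terms involving $n$, other than $2\langle n,d\rangle$, add up to
$$-\|n\|_1^2+2\langle Mn,Me-\eta\rangle+3\|Me\|_1^2\le5\nu^3\|e\|^2+2\nu\|\eta\|^2 .$$
By (6),
$$2\langle n,d\rangle=-2\langle\Delta x,d\rangle-2\langle Me,d\rangle\le-\frac{\|d\|^2}a+a\nu^2\|e\|^2 .$$
Consequently,
$$\Delta\Phi\le-\Big(\frac1a-16\Big)\|d\|^2+(a+5\nu)\nu^2\|e\|^2+18\nu\|\eta\|^2+2\nu^2\|w\|\|e\| .$$
The first term is at most $-\|d\|^2/(2a)$. We also have $\nu^2\|e\|^2\le\theta\chi E$ and $\nu=\chi g\le14\chi a$. The remaining terms are thus at most
$$\big[\theta\chi(a+18\nu)+\nu\sqrt{\theta\chi}\big]Q\le\big(253\cdot10^{-7}+10^{-7/2}\big)\frac{g^2}aQ\le\frac\sigma8Q .\qquad\square$$

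**Theorem 1.** *Suppose that Assumptions 1–3 hold and that the run is disagreement-driven. Define*
$$B=\frac1\beta+\frac1g+\frac a{g^2}+\frac{\gamma_1a}{g^3},\qquad A=\frac{C\,(R(0)^2+Z(0))}{ag^3}. \tag{11}$$
*Then $R(t)\to0$, and for every $T$ with $R(T)>0$,*
$$S(T)\le CB\ln\frac A{R(T)^2}. \tag{12}$$
*For the rule (2), this holds with $\beta=1$ and $Z(0)=0$.*

*Proof:* Put $\Gamma=1+\gamma_1/g$ and $P=\|x\|_2^2+\Gamma Q$. Since $\|e\|^2+\|e^+\|^2+Y+\|r\|^2\le\Gamma Q$, Lemma 1 gives
$$s^+|\bar u|^2\le CP. \tag{13}$$
Lemma 2 with $k=2$ likewise gives $\Delta\|x\|_1^2\le-\|x\|_2^2+3\Gamma Q$. Define
$$V=\Phi+\sigma U+\frac\sigma{24\Gamma}\|x\|_1^2 .$$
The terms in $\|d\|^2$ from (8) and (9) cancel, so
$$\Delta V\le-\frac\sigma4Q-\frac\sigma{24\Gamma}\|x\|_2^2\le-\frac\sigma{24\Gamma}P. \tag{14}$$
On the other hand, (8) and (10) imply
$$V\le2|\bar u|^2+6P+\frac{45\sigma}\Gamma\Big(\frac1g+\frac1\beta\Big)P .$$
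Multiply this inequality by $s^+\le1$, and apply (13) and (14):
$$s^+V\le C\Big(\frac\Gamma\sigma+\frac1g+\frac1\beta\Big)(-\Delta V)\le CB\,(-\Delta V).$$
Hence $V^+\le(1-s^+/(CB))V$, and
$$V(T)\le V(0)\,e^{-S(T)/(CB)}. \tag{15}$$

We next compare $V$ with $R^2$. We have $V\ge\Phi+10\sigma g\|\tilde x\|^2+44\sigma Y$, $\sigma\ge g^2/264$, and $\|r\|\le\|\tilde x\|$. With (10), these give $R^2\le CV/g^3$. At time $0$ we have $E=H=0$ and $Y\le2R^2$, so $V(0)\le C(R(0)^2+Z(0))/a$. Thus (15) implies (12).

Finally, (14) shows that $P$ is summable. Therefore $\|\tilde x\|^2$ is summable and $w\to0$. By (4), $|\bar y-\nabla f(\bar x)|\le\ell\|\tilde x\|$, and smoothness with $a\le1$ gives
$$f(\bar x^+)\le f(\bar x)-\frac\alpha2|\nabla f(\bar x)|^2+\frac{\alpha\ell^2}2\|\tilde x\|^2 .$$
Since $f$ is bounded below, $\nabla f(\bar x)\to0$. Hence $R\to0$. □

Dividing (12) by $T$ relates the communication rate to the convergence rate.

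*Corollary 1:* Under the hypotheses of Theorem 1, suppose that $R$ never vanishes. Then
$$\liminf_{T\to\infty}\rho(T)\ge1-CB\limsup_{T\to\infty}\frac1T\ln\frac1{R(T)} .$$
In particular, $\rho(T)\to1$ if $\ln(1/R(T))=o(T)$. If $R(T)$ is bounded below by a power of $1/T$, then $S(T)=O(\ln T)$.

*Remark 1.* Let the $f_i$ be quadratics with a common Hessian whose smallest eigenvalue is $\mu>0$. Then $\bar u^+=(I-\alpha\nabla^2f)\bar u$ for every event sequence. For almost every $x(0)$, the asymptotic fraction of skipped broadcasts is therefore at most $CB\alpha\mu$. Under Assumption 3, $B-1/\beta$ is bounded in terms of $h$ and the graph alone. With these fixed, saving a constant fraction as $\mu\to0$ requires $\beta=O(\alpha\mu)$. In this setting, the objective-dependent time scale that [1] set out to remove from [6] is necessary. The thresholds of [10] and [15] use the gradient or the progress of the iterates, and Definition 1 is not meant to cover them.

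### B. Finitely Many Skips at Small Step Sizes

This subsection concerns the rule (2), possibly with additional broadcasts. We allow any gain $0<h<2/\lambda_N$, and replace Assumption 3 by
$$a\le\frac{g^2}{2+4\sqrt{N_*}},\qquad \theta\le\frac{g^2}{100\nu^2},\qquad N_*=\max\{N,25\}. \tag{16}$$

For comparison, [1, Theorem 1] takes $h$ below the inverse maximum degree, which implies $h<2/\lambda_N$. In our notation it requires
$$a<\frac{g^2}{2+4\sqrt{N\ell/\bar\mu}},\qquad \gamma_jh<\frac{\vartheta}{4N^2(1+\vartheta)},\qquad \vartheta=\frac{g^2}{\nu^2},$$
where $\bar\mu\le\ell$ is the average strong convexity modulus. Since $\lambda_N\le N$, these conditions imply (16) whenever $N\ge25$.

Put $a_0=a/g^2\le1/22$, $v=|\bar u|$, and
$$D=\max\Big\{\|\tilde x\|,\ \frac{4\nu}g\|e\|,\ \frac2g\|\tilde u\|,\ \frac{8\nu}{g^2}\|\eta\|\Big\}.$$

*Lemma 5:* Under (16),
$$D^+\le\max\Big\{\Big(1-\frac g4\Big)D,\ \Big(1-\frac{3g}4+4a_0g\Big)D+a_0gv\Big\}, \tag{17}$$
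$$v^+\ge v-a_0g(v+2D),\qquad \|\Xi\|\le\frac{35}{16}D. \tag{18}$$

*Proof:* From (3),
$$\|\tilde x^+\|\le(1-g/4)D,\qquad \|\Delta\tilde x\|\le(\nu+3g/4)D\le2D .$$
From (5) and (16),
$$\|e^+\|\le\frac g{7\nu}(\|\tilde x\|+\|e\|),\qquad \|\eta^+\|\le\frac g{7\nu}(\|\tilde u\|+\|\eta\|).$$
Since $g\le\nu$, the second and fourth entries of $D^+$ are at most $5D/7\le3D/4$.

Inequality (6) implies $\|\Delta G-\frac a2\Delta x\|\le\frac a2\|\Delta x\|$. Also $\|\Delta x\|\le v+2D$. The deviation of $\Delta G$ therefore has norm at most $av/2+2aD$. Substituting this in (3) bounds the third entry of $D^+$ by the second term in (17).

The first inequality in (18) follows from $|\Delta\bar u|\le a\|\Delta x\|$ and $a\le a_0g$. Finally,
$$\|\Xi\|\le\Big(\nu+\frac{3g}4+\frac{7g}{16\nu}\Big)D .$$
If $\nu\le1$, the coefficient is at most $1+\frac34+\frac7{16}$. If $\nu\ge1$, it is at most $2-\frac g4+\frac{7g}{16}$. Both are at most $35/16$. □

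**Theorem 2.** *Suppose that Assumptions 1 and 2 and condition (16) hold, and that an agent is silent only when (2) holds. If*
$$\operatorname{dist}(\bar x(0),X^*)>\frac{5a}g\max\Big\{\|\tilde x(0)\|,\ \frac{2\alpha}g\|\tilde y(0)\|\Big\}, \tag{19}$$
*then from some time on, every agent broadcasts at every iteration.*

*Proof:* We first show that $D<v$ at some time. Suppose instead that $v\le D$ at all times. Then (17) gives $v(t)\le D(t)\le D(0)q^t$, where $q=1-g/4$. By (4), $\bar x$ converges to a point $x^*\in X^*$, and
$$K=\sup_tq^{-t}|\bar x(t)-x^*|$$
is finite. Again by (4),
$$v(t)\le a\big(|\bar x(t)-x^*|+D(t)\big)\le a(K+D(0))q^t .$$
Summing tails gives $K\le(4a/g)(K+D(0))$. Since $4a/g\le2/11$, we get $K\le5aD(0)/g$. This contradicts (19).

Now put $\varrho=D/v$. Whenever $v>0$ and $\varrho\le m\le1$, Lemma 5 gives $v^+>0$ and
$$\varrho^+\le\frac{\max\{(1-g/4)\varrho,\ (1-3g/4+4a_0g)\varrho+a_0g\}}{1-(1+2m)a_0g}.$$
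The right side is an increasing contraction in $\varrho$, with fixed point
$$\varrho_m=\Big(\frac3{4a_0}-5-2m\Big)^{-1}.$$
Taking $m=1$ gives $\varrho_1<1/8$. Thus $\varrho$ stays below $1$ and eventually stays below $1/8$. Taking $m=1/8$ then gives
$$\limsup\varrho\le\frac1{3\sqrt{N_*}-15/4}\le\frac4{9\sqrt{N_*}} .$$
By Lemma 1 and (18), $\limsup s\le(35/36)^2/N_*<1/N$. Since $Ns$ is an integer, $s$ is eventually zero. □

*Remark 2.* The factor $5a/g$ in (19) is less than $5g/(4\sqrt{N_*})$. The theorem thus excludes only initial averages whose error is small compared with the initial disagreement.

*Remark 3.* The savings observed in [1] do not conflict with these results. Its main experiments use $\ell=1$, $h=0.05$, $\alpha=0.06$, and $N\in\{5,10\}$. Since $g\le hN$, this step size lies outside the range of [1, Theorem 1] for every graph of those sizes. It also lies outside the ranges considered here.

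## V. Examples

### A. Decentralized Least Squares

The following example shows that the factor $B$ cannot be reduced, including its cubic dependence on $1/g$. It couples a nearly flat direction of the objective to the slowest mode of the network.

**Theorem 3.** *Let the graph be connected and vertex-transitive. Suppose that Assumption 3 holds in range (I), with $\gamma_1=\gamma_2=\gamma$ and $\gamma a^2\ge41g^3$. Then there are strongly convex, $\ell$-smooth quadratics in dimension at most $N$, and an initial state, such that the rule (2) gives $R(T)\to0$ and*
$$S(T)\ge\frac T2\ge\frac B{216}\ln\frac{R(0)}{2R(T)}\qquad\text{for all }T\ge1,$$
*where $B$ is given by (11) with $\beta=1$.*

The parameter conditions can be met on any such graph. For example, take $a=g/14$, $\gamma=1/(300\nu)$, and $h$ sufficiently small. With $h=1/4$, the same choice works on all sufficiently long cycles.

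*Proof:* Take an orthonormal basis of the $\lambda_2$-eigenspace as the columns of a matrix. The projector onto this space commutes with all graph automorphisms, so the rows have equal norms. Rescale them to unit vectors $\phi_i$. Then $\bar\phi=0$, $M\phi=g\phi$, and
$$h\sum_{j\in\mathcal N_i}|\phi_j-\phi_i|^2=2\phi_i^T(M\phi)_i=2g. \tag{20}$$

Put $\kappa=a/3$, $\tau=\sqrt{2\gamma g}$, and $b=3g^2/(\tau\kappa)$. The hypotheses give $\kappa\le g/42$, $\tau\le1/12$, and $b^2=81g^3/(2\gamma a^2)\le1$. For a scalar $\xi$ and a vector $z$, define
$$f_i(\xi,z)=\frac\ell6\big(b^2\xi^2+|z+b\xi\phi_i|^2\big)+c_0\,\phi_i^Tz,$$
where $c_0$ is chosen below. The Hessian is positive definite, with norm at most $\ell(1+2b^2)/3\le\ell$.

Consider states of the form $x_i=(\xi,\zeta\phi_i)$ and $u_i=(\omega,\psi\phi_i)$, with broadcast values of the same form. At such states,
$$G_i(x_i)=\big(\kappa(2b^2\xi+b\zeta),\ (\kappa\zeta+\kappa b\xi+\alpha c_0)\phi_i\big).$$
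By (20), and with $\hat u=\alpha\hat y$, the conditions (2) read
$$|\hat x_i-x_i^+|<\tau|\hat\zeta|,\qquad |\hat u_i-u_i^+|<\tau|\hat\psi|. \tag{21}$$
These conditions do not depend on $i$. All agents therefore broadcast together, and the form of the state is preserved.

Set $q_1=-g\psi/(\kappa b)$ and $q_2=g^2\zeta/(\kappa b)$. The iteration becomes
$$\begin{aligned}
\Delta\xi&=-\omega,&\Delta\omega&=-\kappa b^2\Big(2\omega-\frac\kappa g(q_1-\hat q_2)\Big),\\
\Delta q_2&=g(q_1-\hat q_2),\qquad&\Delta q_1&=g(\omega-\hat q_1)-\kappa(q_1-\hat q_2).
\end{aligned} \tag{22}$$
Moreover, (21) ensures that $|\hat q_j-q_j|\le\frac\tau{1-\tau}|q_j|\le|q_j|/11$ at all times. Choose $\zeta(0)$, then $\xi(0)$, and then $c_0$, so that $q_2(0)=\omega(0)=q_1(0)=1$.

We claim that, at all times,
$$\omega>0,\qquad|q_1-\omega|\le\frac\omega4,\qquad|q_2-\omega|\le\frac\omega2. \tag{23}$$
Suppose that (23) holds at time $t$. Then $|\hat q_1-q_1|\le5\omega/44$, $|\hat q_2-q_2|\le3\omega/22$, and $|q_1-\hat q_2|\le\omega$. Hence
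$$\kappa b^2\omega\le-\Delta\omega\le3\kappa b^2\omega\le\frac{g\omega}{14}. \tag{24}$$
It follows from (22) that
$$\begin{aligned}
|q_1^+-\omega^+|&\le\Big(\frac{1-g}4+\frac{5g}{44}+\frac g{42}+\frac g{14}\Big)\omega\le\Big(\frac14-\frac g{25}\Big)\omega\le\frac{\omega^+}4,\\
|q_2^+-\omega^+|&\le\Big(\frac{1-g}2+\frac{3g}{22}+\frac g4+\frac g{14}\Big)\omega\le\Big(\frac12-\frac g{25}\Big)\omega\le\frac{\omega^+}2 .
\end{aligned}$$
This proves the claim by induction.

Suppose that the agents broadcast at time $t$, so that the broadcast values equal the current ones. Then
$$\begin{aligned}
|\Delta x_i|&\le\Big(1+\frac{\kappa b}g\Big)\omega<\frac32\omega\le3q_2=\tau|\zeta|,\\
|\Delta u_i|&\le3\kappa b^2\omega+\frac{\kappa b}g\Big(\frac g4+\kappa\Big)\omega<\frac94g\omega\le3gq_1=\tau|\psi| .
\end{aligned}$$
By (21), all agents are silent at time $t+1$. Since time $0$ is a broadcast time, $S(T)\ge T/2$.

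Finally, $R^2=\zeta^2+\omega^2+\psi^2$, so (23) gives $\omega(T)/2\le R(T)/R(0)\le3\omega(T)/2$. By (24), $\omega(T)\to0$ and
$$\omega(T)\ge e^{-4\kappa b^2T}=\exp\Big(-\frac{54g^3T}{\gamma a}\Big).$$
Since $\gamma a/g^3\ge41/a$, we have $B\le3/g+\gamma a/g^3\le2\gamma a/g^3$. The second inequality of the theorem follows. □

### B. Huber Loss Function

Theorem 1 also applies to the Huber loss used in [1], which is not strongly convex. Let $p=1$, and let $f_i'(z)$ be $z-o_i$ clipped to $[-1,1]$. Use the rule (2) under Assumption 3, and fix $\tilde x(0)$ and $\epsilon\in(0,\alpha)$.

If $R(T)\le\epsilon$, then $|\bar u(T)|<\alpha$, so some agent has $x_i(T)<o_i+1$. The average moves by at most $\alpha$ per iteration. Hence
$$T\ge\frac{\bar x(0)-\max_io_i-1-\sqrt N\epsilon}\alpha .$$
However, $R(0)^2\le\|\tilde x(0)\|^2+\alpha^2$ for every $\bar x(0)$. As $\bar x(0)\to+\infty$, the number of iterations needed to reach residual $\epsilon$ grows at least linearly. By (12), the number of broadcasts skipped on the way remains bounded.

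## VI. Conclusion

In the parameter ranges studied here, thresholds based on disagreement save only an additive $O(B\log(1/\epsilon))$ broadcasts per agent, regardless of the length of the run. This budget is optimal under the conditions of Theorem 3. At the smaller step sizes certified in [1], the total saving is finite when $N\ge25$ and (19) holds.

The absolute constants have not been optimized, and optimality of $B$ has been shown only where its last term dominates. It remains open whether a logarithmic budget holds for every tuning that converges on all smooth convex objectives.
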